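# A Restarted Spectral Conjugate Gradient Method with Nearly Optimal Complexity under Every Wolfe Line Search for Functions with Lipschitz Gradient and Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual convergence theorems for spectral conjugate gradient methods (SCGMs) allow any Wolfe steplength, but show no advantage over steepest descent. We prove that a suitable spectral parameter provides one. Our restarted method uses the Fletcher–Reeves conjugate parameter and computes its spectral parameter from past line search errors by scalar recurrences. Its directions are sufficient descent directions for any line search. Suppose that the objective, possibly nonconvex, is bounded below and has Lipschitz gradient and Hessian. Then, for any fixed Wolfe constants $0<\delta<\sigma<1$, any Wolfe steps and any $\tau>0$, a weighted average of the iterates has gradient norm at most $\epsilon$ within $O(\epsilon^{-7/4-\tau})$ iterations. The bound is independent of the dimension, and the method uses no constants of the objective. The exponent $7/4$ is optimal for first-order methods. A one-line spectral parameter gives $O(\epsilon^{-15/8-\tau})$ under the strong Wolfe conditions with $\sigma<1/3$. In contrast, for $\delta<1/2$, the SCGM of Jian, Yang, Jiang, Liu and Liu can need $\Omega(\epsilon^{-2})$ iterations, even with restarts and averaging.

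**Keywords:** nonconvex optimization; spectral conjugate gradient method; Wolfe line search; worst-case complexity

## 1. Introduction

Conjugate gradient methods [1,2] store only a few vectors and are widely used for large instances of

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, a spectral conjugate gradient method (SCGM) takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$

The steplength is usually required only to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

with fixed $0<\delta<\sigma<1$. The strong Wolfe conditions add $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Put $y_{k-1}=g_k-g_{k-1}$. The Fletcher–Reeves (FR) [2] and Dai–Yuan (DY) [3] methods take $\theta_k=1$ and

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

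Birgin and Martínez [4] introduced the spectral parameter $\theta_k$. Zhang, Zhou and Li [5] paired $\beta_k^{\rm FR}$ with $\theta_k=1+g_k^Td_{k-1}/\|g_{k-1}\|^2$ to secure descent. Jian et al. [6] fed the relative error of the line search into $\theta_k$:

$$\theta_k^{\rm JYJLL}=1+\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}},\qquad 
\beta_k^{\rm JYJLL}=\frac{\|g_k\|^2-(g_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1}\}}.\tag{4}$$

Their aim was a larger decrease of $f$, and they proved $\liminf\|g_k\|=0$ under (3). This raises the question whether such feedback can make an SCGM provably fast on nonconvex problems, whichever Wolfe steps it receives.

Earlier work on line search errors concerns local convergence under restrictions on the errors [7], or quadratic termination by means of correction vectors [8]. For nonconvex functions, bounds of order $\epsilon^{-2}$ for reaching $\|g\|\le\epsilon$ are known for restarted conjugate gradient methods [9,10]. This is the order of steepest descent. For convex functions, Karimi and Vavasis [11] obtain optimal bounds by switching to accelerated gradient steps, while Das Gupta et al. [12] find unfavorable worst cases for classical formulas even with exact searches.

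When the Hessian is Lipschitz, accelerated gradient and heavy-ball methods attain the exponent $7/4$ [13–15]. Zhou [16] proved that deterministic first-order methods need $\Omega(\epsilon^{-7/4})$ evaluations when the dimension is unrestricted; see [17] for randomized methods. The methods of [13–15] prescribe their own steplengths. Under (3), by contrast, every step may carry a relative error of fixed size, chosen adversarially.

We show that the optimal exponent survives these errors. Let $F=f(x_0)-\inf f<\infty$, and let the gradient and Hessian have Lipschitz constants $L$ and $L_H$. For every $\tau>0$ and all steps satisfying (3), our restarted SCGM produces a weighted average $\bar x$ of iterates with $\|g(\bar x)\|\le\epsilon$, or a stationary iterate, within

$$C(\tau,\delta,\sigma)\Big(1+\frac{L}{\sqrt{L_H\epsilon}}\Big)^{1/2+\tau}\Big(1+\frac{F\sqrt{L_H}}{\epsilon^{3/2}}\Big)\tag{5}$$

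iterations. We know of no earlier dimension-free bound with exponent below $2$ on this class for a method (2) with arbitrary Wolfe steps. Under the strong Wolfe conditions with $\sigma<1/3$, the simple rule

$$\beta_k=\beta_k^{\rm FR},\qquad \theta_k=1+\frac{2g_k^Td_{k-1}}{\|g_{k-1}\|^2},\tag{6}$$

with the same restarts, satisfies (5) with $3/4+\tau$ in place of $1/2+\tau$. After rescaling $d_k$, rule (6) is the case $t=-1$ of Dai and Yuan's formula $\beta_k=\|g_k\|^2/(t\|g_{k-1}\|^2+(1-t)d_{k-1}^Ty_{k-1})$ [18].

Several ideas are borrowed. Cancelling bounded errors by keeping their iterated sums bounded is the principle of high-order sigma–delta modulation [19]. Our conserved quantities are modeled on the integrals of the billiard in an ellipsoid [20]. Restarting, comparing with a quadratic on a ball, and averaging follow [14,15], with weights as in residual smoothing [21].

## 2. Algorithm and the Descent Property

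The method consists of cycles, each beginning with a steepest descent step. Within a cycle, number the iterates from $0$, put $\theta_0=1$ and $u_{-1}=0$, and write

$$q_k=\|g_k\|^2,\quad u_k=d_k/q_k,\quad m_k=\theta_k/q_k,\quad \ell_k=\alpha_kq_k,$$

$$a_k=-g_k^Tu_k,\quad b_k=g_k^Tu_{k-1},\quad s_k=a_k+b_{k+1},\quad p_k=s_k/\ell_k.$$

Thus $b_k$ is the line search error and $p_k$ is the secant curvature along $u_k$. With $\beta_k=\beta_k^{\rm FR}$, (2) gives $\theta_k=a_k+b_k$ and

$$u_k=u_{k-1}-m_kg_k,\quad x_{k+1}=x_k+\ell_ku_k,\quad \|u_k\|^2=\|u_{k-1}\|^2+m_k(a_k-b_k).\tag{7}$$

We also set

$$M_k=\sum_{i\le k}m_i,\qquad T_k=\sum_{i\le k}\ell_i,\qquad \bar x_k=\frac1{M_k}\sum_{i\le k}m_ix_i.$$

The averages $\bar x_k$ serve only as output.

The danger is that line search errors inflate $p_kq_k=s_k/\alpha_k$, so that the steps become tiny. To prevent this, a cycle of order $N\ge1$ stores $3N$ scalar *registers* $P_j,Q_j,W_j$, $1\le j\le N$. While suitably bounded, they correct $p_kq_k$ to an almost conserved quantity. The spectral parameter keeps them bounded.

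The registers undergo two operations, with old values on all right-hand sides:

$$\begin{aligned}
\text{turn}(m):&\quad W_j\leftarrow W_j-mQ_j,& P_j&\leftarrow P_j-2mW_{j-1}+m^2Q_{j-1};\\
\text{move}(\ell):&\quad W_j\leftarrow W_j+\ell P_j,& Q_j&\leftarrow Q_j+2\ell W_{j-1}+\ell^2P_{j-1}.
\end{aligned}\tag{8}$$

Let $\omega=\frac12\min\{\delta,1-\sigma\}<\frac14$. On $\mathbb R^{2N-1}$ define

$$\phi_i=\binom{2N-1}{i},\qquad Bz=(-\phi^Tz,z_1,\dots,z_{2N-2})^T.$$

All eigenvalues of $B$ equal $-1$, so $B^TX+XB=-I$ has a positive definite solution $X$. Put $Z=32N^2\|X\|^3\omega^{-4}$. The gain $\rho\in(0,1]$ is a sufficiently small constant depending only on $N$ and $\omega$. It is fixed in Lemmas 5 and 6.

Given a *scaling* $(p,q)$ with $p,q>0$ and $H=pq$, put

$$\tilde P_j=H^jP_j/p,\qquad \tilde Q_j=H^jQ_j/q,\qquad \tilde W_j=H^jW_j,$$

$$\hat P_j=\rho^{2j-2}\tilde P_j,\qquad \hat Q_j=\rho^{2j-2}\tilde Q_j,\qquad \hat W_j=\rho^{2j-1}\tilde W_j.$$

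The following are linear coordinates for the hatted registers:

$$E_j=\hat P_j+\hat Q_j,\qquad z_{2j-1}=(-1)^{j-1}\hat W_j\qquad(1\le j\le N),$$

$$z_{2j-2}=\tfrac12(-1)^{j-1}(\hat P_j-\hat Q_j)\quad(2\le j\le N),\qquad \Delta=\hat P_1+\phi^Tz.$$

**Algorithm 1: a cycle of order $N$ and length $K$**

**Step 0.** Given $x_0$ with $g_0\ne0$, set $d_0=-g_0$, $k=0$, and all registers to zero.

**Step 1.** Obtain $\alpha_k>0$ from the line search and set $x_{k+1}=x_k+\alpha_kd_k$. Apply move$(\ell_k)$ with $W_0=\frac12-a_k$ and $P_0=p_k$. Set $k:=k+1$. Stop if $k=K$ or $g_k=0$.

**Step 2.** If $p_{k-1}>0$, use the scaling $(p_{k-1},q_k)$ and clip each $E_j$ to $[-\omega^{-2},\omega^{-2}]$. For $j=1$ do so by changing only $\hat Q_1$. For $j\ge2$ change $\hat P_j$ and $\hat Q_j$ by equal amounts.

**Step 3.** Reset all registers and $\Delta$ to zero unless $p_{k-1}>0$ and

$$z^TXz\le Z,\qquad -\omega^2\le\Delta\le\omega^{-1}+\omega^2-a_{k-1}.\tag{9}$$

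**Step 4.** With $W_0=b_k+\frac12$, set

$$\theta_k=\max\Big\{\omega,\ W_0+\sqrt{\max\{W_0^2-\Delta,0\}}\Big\},\qquad d_k=-\theta_kg_k+\beta_k^{\rm FR}d_{k-1}.\tag{10}$$

Apply turn$(m_k)$ with this $W_0$ and $Q_0=q_k$. Go to Step 1.

**Algorithm 2: the restarted method**

List the integer triples $(i,j,N)$ with $i\ge1$ and $1\le N\le j$ in nondecreasing order of the key $i2^jj^3$. For each triple, run a cycle of order $N$ and length $2^j$ from the last iterate. Terminate if a gradient vanishes.

The cycles with key at most $t$ take at most $\sum_jt/j^2<2t$ iterations in total.

**Lemma 1.** *For arbitrary positive steplengths, Algorithm 1 gives $\theta_k\ge\omega$ and $\frac12\le a_k\le|b_k|+2$. In particular, $g_k^Td_k\le-\frac12\|g_k\|^2$. With exact line searches, a cycle coincides with the FR method.*

**Proof.** We have $a_0=1$. For $k\ge1$, (10) gives

$$a_k=\max\Big\{\omega-b_k,\ \tfrac12+\sqrt{\max\{W_0^2-\Delta,0\}}\Big\}.$$

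The bounds follow because $\Delta\ge-\omega^2$. If all $b_k=0$, induction in (8) and (10) shows that the registers remain zero and $\theta_k=a_k=1$. □

**Lemma 2.** *Suppose $a_{k-1}\le1/\omega$ and $|b_k|\le(1-2\omega)a_{k-1}$. Then (9) holds after Step 3, and $\Delta^+:=\Delta-2\theta_kW_0+\theta_k^2$ satisfies $0\le\Delta^+\le\omega^{-1}-a_k$.*

**Proof.** Zero registers satisfy (9), which proves the first claim. Put $v=a_k-\frac12=\theta_k-W_0$. By (10), $\Delta^+=\Delta+v^2-W_0^2\ge0$. If $\Delta^+=0$, Lemma 1 gives $a_k\le(1-2\omega)/\omega+2=1/\omega$.

If $\Delta^+>0$, then $v=0$ or $\theta_k=\omega$. In the latter case $v=\omega-b_k-\frac12\le(1-2\omega)(a_{k-1}-\frac12)$. In both cases $(1+2\theta_k)v\le a_{k-1}-\frac12$. Since $\Delta^+=\Delta+2\theta_kv-\theta_k^2$, we obtain

$$\Delta^++a_k\le\Delta+a_{k-1}-\omega^2\le1/\omega.\qquad\square$$

Whenever rule (6) is used, we assume the strong Wolfe conditions with $\sigma<1/3$ and put $\omega=\frac12\min\{\delta,1-3\sigma\}$. Then $a_k=1+b_k$, and induction gives

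$$|b_k|\le\tfrac32\sigma,\qquad \tfrac12\le a_k\le\tfrac32,\qquad\theta_k\ge\omega.\tag{11}$$

## 3. Convergence Analysis

### 3.1. The decrease in one cycle

**Assumption 1.** *There are $L>0$, $\Lambda\ge0$, $R\in(0,\infty]$ and a symmetric matrix $A$ with $\|A\|\le L$ such that*

$$\|g(x)-g(y)-A(x-y)\|\le\Lambda\|x-y\|$$

*for all $x,y$ in the closed ball $\mathcal B$ of radius $R$ about the first point $x_0$ of the cycle.*

The matrix $A$ may be indefinite. Since the trapezoidal rule is exact for linear functions, Assumption 1 implies

$$\big|f(y)-f(x)-\tfrac12(g(x)+g(y))^T(y-x)\big|\le\tfrac\Lambda2\|y-x\|^2\quad\text{on }\mathcal B.\tag{12}$$

**Theorem 1.** *Let Assumption 1 hold. Consider $K$ steps of Algorithm 1 under (3), with $\gamma=N+1$, or of rule (6) under the strong Wolfe conditions with $\sigma<1/3$, with $\gamma=3/2$. Put*

$$D=f(x_0)-f(x_K),\qquad\Lambda_K=\Lambda+LK^{-(2-1/\gamma)}.$$

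*There is $C=C(\gamma,\delta,\sigma)$ such that either $\Lambda_KR^2\le CD$, or some $k<K$ satisfies*

$$\|g(\bar x_k)\|^2\le C\Lambda_KD\qquad\text{and}\qquad f(x_0)-f(\bar x_k)\le CD.\tag{13}$$

We prove this through five lemmas. The constants $C$ and $O(\cdot)$ depend only on $\gamma,\delta,\sigma$. We choose first $\rho$, and then two small constants $h_*\le1$ and $\eta\le\omega^2/8$. The constants in Lemmas 3–5 do not depend on these three choices.

Call step $k$ *early* if $x_1,\dots,x_{k+1}\in\mathcal B$ and $\Lambda M_kT_k\le\eta$. All steps before an early step are early. Write $A=A_+-A_-$ for the decomposition into positive and negative parts, and set

$$\|v\|_*^2=v^T(A_++A_-)v,\qquad e_k=g_{k+1}-g_k-\ell_kAu_k,$$

$$\eta_k=\Lambda\ell_k\|u_k\|^2,\qquad\pi_k=\ell_ku_k^TA_-u_k,\qquad S_k=\sum_{i<k}\pi_i.$$

Thus $\eta_k$ measures the departure from a quadratic, and $\pi_k$ measures negative curvature. Note that $\|Av\|\le\sqrt L\|v\|_*$.

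**Lemma 3.** *If all steps before $k$ are early, then*

$$a_k\le\frac1\omega,\quad|b_k|\le\frac1\omega-2,\quad\theta_k\le\frac2\omega,\quad\|u_k\|^2\le\frac{2M_k}\omega,\tag{14}$$

$$\sum_{i\le k}m_iS_i\le(1+\omega^{-1})M_k.\tag{15}$$

*If step $k$ is also early, then $\sum_{i\le k}\eta_i\le2\eta/\omega$, $|b_{k+1}|\le(1-2\omega)a_k$, $\omega\le s_k\le2/\omega$, and*

$$\begin{gathered}
\|e_k\|\|u_k\|\le\eta_k,\qquad\|e_k\|\le2\eta_k\|g_k\|,\\
\Big|\frac{u_k^TAu_k}{p_k}-1\Big|\le\frac{\eta_k}\omega\le\frac14,\qquad\|u_k\|_*^2\le p_k\Big(\frac54+\frac{2\pi_k}\omega\Big).
\end{gathered}\tag{16}$$

**Proof.** The bounds (14) hold for $k=0$. Suppose they hold up to $k$ and step $k$ is early. Then

$$\sum_{i\le k}\eta_i\le2\Lambda M_kT_k/\omega\le2\eta/\omega\le\omega/4.$$

By (3) and (12),

$$-\sigma a_k\le b_{k+1}\le(1-2\delta)a_k+\eta_k\le(1-\delta)a_k.$$

This gives the bounds on $b_{k+1}$ and $s_k$. Lemma 2 or (11), together with (7), now gives (14) at $k+1$. The estimates (16) follow from Assumption 1 and

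$$\|g_k\|\|u_k\|\ge\tfrac12,\qquad\ell_k(p_k-u_k^TAu_k)=e_k^Tu_k,\qquad\|u_k\|_*^2=u_k^TAu_k+2\pi_k/\ell_k.$$

For (15), let $\Pi$ be the orthogonal projector onto the negative eigenspace of $A$. For an early step $i$,

$$g_{i+1}^T\Pi u_i\le g_i^T\Pi u_i-\pi_i+\eta_i\le g_i^T\Pi u_{i-1}-\pi_i+\eta_i.$$

Hence $g_i^T\Pi u_{i-1}\le1-S_i$ for $i\le k$, and so

$$\|\Pi u_i\|^2\ge\|\Pi u_{i-1}\|^2+2m_i(S_i-1).$$

Sum this and use (14). □

In Lemmas 4–7 we assume that **all $K$ steps are early**. Put $H_0=\pi_{-1}=0$ and, for $k\ge1$,

$$H_k=p_{k-1}q_k,\qquad h_k=\sqrt{L(1+\pi_{k-1})/H_k}.$$

**Lemma 4.** *For $0\le k<K$,*

$$p_kq_k\le C\big(H_k+L(1+\pi_{k-1})\big),\qquad H_{k+1}\le C\big(p_kq_k+L(1+\pi_k)\big).\tag{17}$$

*If $k\ge1$ and $h_k\le h_*$, then $p_k/p_{k-1}$ and $q_{k+1}/q_k$ equal $1+O(h_k+\eta)$, and $\|u_k\|_*^2\le Cp_{k-1}(1+\pi_{k-1})$.*

**Proof.** We have $q_0u_0^TAu_0\le L$. For $k\ge1$, (7) and Lemma 3 give

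$$q_k|u_k^TAu_k-u_{k-1}^TAu_{k-1}|\le2\theta_k\sqrt{Lq_k}\,\|u_{k-1}\|_*+\theta_k^2L\le CH_k(h_k+h_k^2).$$

With (16), this proves both claims about $p_k$. The remaining claims follow from (16) and

$$\|u_k\|_*\le\|u_{k-1}\|_*+\theta_k\sqrt{L/q_k},\qquad\|g_{k+1}-g_k\|\le\frac{s_k}{p_k}\sqrt L\,\|u_k\|_*+2\eta_k\sqrt{q_k}.\qquad\square$$

The next lemma shows that the feedback controls the registers whenever $h_k$ is small.

**Lemma 5.** *Choose $\rho$, and then $h_*$ and $\eta$, sufficiently small. If $1\le k\le K-2$ and $h_k\le h_*$, then Algorithm 1 performs no reset at index $k+1$.*

**Proof.** Keep the scaling $(p_{k-1},q_k)$ for the moment. Put $\theta=\theta_k$, $s=\ell_kp_{k-1}$ and $t=\theta+s$. By Lemma 4, $\omega/2\le s\le4/\omega$. By (9) and clipping, all hatted registers are $O(1)$.

The turn adds $\Delta^+-\Delta$ to $\hat P_1$, and the move adds $O(1)$ to $\hat Q_1$. The other updates are

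$$\begin{aligned}
\text{turn:}&\quad\hat W_j\leftarrow\hat W_j-\rho\theta\hat Q_j,&\hat P_{j+1}&\leftarrow\hat P_{j+1}-2\rho\theta\hat W_j+O(\rho^2),\\
\text{move:}&\quad\hat W_j\leftarrow\hat W_j+\rho s\hat P_j,&\hat Q_{j+1}&\leftarrow\hat Q_{j+1}+2\rho s\hat W_j+O(\rho^2).
\end{aligned}$$

So the hatted registers remain $O(1)$, and the new coordinates are

$$z'=z+\rho t(Bz+\zeta)+O(\rho^2),\qquad\Delta'=\Delta^++O(\rho).$$

Here the even components of $\zeta$ vanish, and

$$t\zeta_1=\theta(\Delta-E_1)+s\Delta^+,\qquad t\zeta_{2j-1}=\tfrac12(-1)^{j-1}(s-\theta)E_j\quad(j\ge2).$$

Lemma 2 gives $\|\zeta\|\le2N\omega^{-2}$. With $\Psi=z^TXz\le Z$, it follows that

$$\begin{aligned}
z'^TXz'&\le\Psi+\rho t\big(-\tfrac12\|z\|^2+2\|X\|^2\|\zeta\|^2\big)+O(\rho^2)\\
&\le\Psi+\frac{\rho t}{2\|X\|}\Big(\frac Z2-\Psi\Big)+O(\rho^2).
\end{aligned}$$

Choose $\rho$ so small that the right side is at most $Z-\rho\omega Z/(8\|X\|)$ and $|\Delta'-\Delta^+|\le\omega^2/2$.

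By Lemma 4, passing to the scaling $(p_k,q_{k+1})$ changes $z'$ and $\Delta'$ by $O(h_*+\eta)$. Clipping changes neither. Since $0\le\Delta^+\le\omega^{-1}-a_k$, test (9) holds at $k+1$ when $h_*$ and $\eta$ are small. □

**Lemma 6.** *With $\rho$, and then $h_*$ and $\eta$, sufficiently small, there are numbers $V_k$, $1\le k<K$, with the following properties. If $h_k\le h_*$, then $H_k/2\le V_k\le2H_k$. If in addition $k\le K-2$, then*

$$V_{k+1}\le V_k+CH_k\big((L/H_k)^\gamma+\eta_k\big)+CL(\pi_{k-1}+\pi_k).\tag{18}$$

**Proof.** To a pair of vectors $(g,u)$ attach the moments

$$P_j=u^TA^{1-j}u,\qquad Q_j=g^TA^{-j}g,\qquad W_j=g^TA^{-j}u\qquad(j\le0),$$

except that $W_0=g^Tu+\frac12$. Under $u\leftarrow u-mg$ and $g\leftarrow g+\ell Au$, they obey exactly the rules (8).

We pass through the pairs

$$(g_k,u_{k-1}),\quad(g_k,u_k),\quad(g_{k+1}-e_k,u_k),\quad(g_{k+1},u_k).$$

Use either scaling $(p_{k-1},q_k)$ or $(p_k,q_{k+1})$, and write $h=h_k$ and $\lambda=L/H=O(h^2)$. For all four pairs, Lemmas 3 and 4 give $\tilde P_0,\tilde Q_0=1+O(h+\eta)$, $W_0=O(1)$ and, for each fixed $j\ge1$,

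$$\tilde Q_{-j}=O(\lambda^j),\quad\tilde P_{-j}=O\big(\lambda^j(1+\pi_{k-1})\big)=O(h^{2j}),\quad\tilde W_{-j}=O(h^{2j-1}).\tag{19}$$

By (16), passing from the third pair to the fourth changes each scaled moment by $O(\eta_k)$.

*Algorithm 1.* Join the moments and the registers into one array, with zero entries for $j>N$. Define

$$J_i=\sum_{j+l=i}P_jQ_l-\sum_{j+l=i-1}W_jW_l,\qquad V=\sum_{i=0}^N(4L)^i|J_i|.$$

Each sum is finite. In terms of the formal series $P(w)=\sum P_jw^j$, and likewise $Q(w)$ and $W(w)$, the number $J_i$ is the coefficient of $w^i$ in $PQ-wW^2$. A move sends $(W,Q)$ to $(W+\ell P,\ Q+2\ell wW+\ell^2wP)$, which preserves this series. So does a turn. Hence both operations, applied at all indices, preserve $V$.

Let $\tilde J_i=H^{i-1}J_i$. This is the same polynomial in the scaled entries, and $V=H\sum_{i}(4\lambda)^i|\tilde J_i|$. Define $V_k$ from $(g_k,u_{k-1})$ and the registers after Step 3. The scaled registers are bounded, now by a constant depending on $\rho$. Thus (19) gives $V_k=H_k(1+O(h+\eta))$, which proves the first claim.

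By Lemma 5, only three things change $V$ between $k$ and $k+1$.

(a) *Truncation.* The turn creates an entry $P_{N+1}$, and the move creates $Q_{N+1}$. Each is discarded at once. This changes $\tilde J_i$ by $-\tilde P_{N+1}\tilde Q_{i-N-1}$ or $-\tilde Q_{N+1}\tilde P_{i-N-1}$. By (19), $V$ changes by at most

$$CH\lambda^{N+1}(1+\pi_{k-1})\le CH\lambda^{N+1}+CL\pi_{k-1}.$$

(b) *The nonquadratic remainder.* We must pass from the third pair to the fourth. Also, the algorithm updates $Q_1$ with $p_k$ rather than $u_k^TAu_k$, which changes $\tilde Q_1$ by $O(\eta_k)$. Together these change $V$ by $O(H\eta_k)$.

(c) *Clipping.* Use the scaling $(p_k,q_{k+1})$. Expanding $\tilde J_j$ gives

$$\tilde J_1=E_1-W_0^2+O(h+\eta),\qquad\rho^{2j-2}\tilde J_j=E_j+O(\rho)+O(h+\eta)\quad(j\ge2).$$

The term $O(\rho)$ consists of $-2\rho W_0\hat W_{j-1}$ and $\rho^2$ times products of hatted registers, so its constant is independent of $\rho$. By (14), $W_0^2\le\omega^{-2}-1$. Taking $\rho$ small, and then $h_*$ and $\eta$, we conclude that $J_j$ has the sign of $E_j$ whenever $|E_j|\ge\omega^{-2}$.

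Clip the $E_j$ one at a time. Clipping $E_j$ shifts $\tilde P_j$ and $\tilde Q_j$ against this sign by a total amount $\Gamma\le C$. Since $\tilde Q_0=1$ and $\tilde P_0\ge\frac34$, it lowers $|\tilde J_j|$ by at least $\frac34\Gamma$. For $i<j$, (16) bounds the change of $\tilde J_i$ by $\Gamma\lambda^{j-i}(\frac54+2\pi_k/\omega)$. For $i>j$ the change is at most $C\Gamma$. Therefore $V$ increases by at most

$$H\Gamma(4\lambda)^j\Big[-\frac34+\frac13\Big(\frac54+\frac{2\pi_k}\omega\Big)+C\lambda\Big]\le CL\pi_k$$

for small $h_*$. Adding (a)–(c) proves (18).

*Rule (6).* Let $V_k$ be the value at $(g_k,u_{k-1})$ of

$$V=P_0Q_0-2W_0W_{-1}+W_0^2\frac{P_{-1}}{P_0}=P_0\Big\|g-\frac{W_0}{P_0}Au\Big\|^2.$$

Again $V=H(1+O(h+\eta))$. The second expression shows that a move preserves $V$.

In the turn, $m_kQ_0=2W_0$. Hence $W_0$ changes sign, and substitution in (8) shows that $P_0Q_0-2W_0W_{-1}$ is preserved. By (19), the turn changes $\tilde P_0$ by $O(h)$, and it changes $\tilde P_{-1}=O(h^2)$ by $O(h^3)$. So it changes $V$ by $O(Hh^3)$. Considering $\pi_{k-1}\le1$ and $\pi_{k-1}>1$ separately gives $Hh^3\le CH\lambda^{3/2}+CL\pi_{k-1}$. The remainder $e_k$ contributes $O(H\eta_k)$, and (18) follows. □

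**Lemma 7.** *There is a constant $C_0$ such that $M_{K-1}T_{K-1}\ge K^{2-1/\gamma}/(C_0L)$.*

**Proof.** We first show that

$$H_k\le CL(K^{1/\gamma}+S_k)\qquad(0\le k<K).\tag{20}$$

Call $k$ *large* if $h_*^2H_k\ge L(K^{1/\gamma}+\pi_{k-1})$. Only large indices need attention, and $0$ is not large. A large index satisfies $h_k\le h_*$ and $(L/H_k)^\gamma\le1/K$.

Let $j,\dots,k$ be large, with $j-1$ not large. By (17), $H_j\le CL(K^{1/\gamma}+S_j)$. By Lemma 6,

$$V_{i+1}\le(1+C/K+C\eta_i)V_i+CL(\pi_{i-1}+\pi_i)\qquad(j\le i<k).$$

The product of the factors is bounded by Lemma 3. This proves (20).

Next, (17) and (20) give

$$\frac1{\ell_k}=\frac{m_kp_kq_k}{s_k\theta_k}\le CLm_k(K^{1/\gamma}+S_k).$$

Summing and using (15), we find $\sum_{k<K}1/\ell_k\le C_0LK^{1/\gamma}M_{K-1}$. Finally, $K^2\le T_{K-1}\sum_{k<K}1/\ell_k$ by the Cauchy–Schwarz inequality. □

**Proof of Theorem 1.** Assumption 1 persists when $\Lambda$ is increased. Replace $\Lambda$ by $\max\{1,2\eta C_0\}\Lambda_K$. By Lemma 7, not all $K$ steps can then be early. Let $k<K$ be the first that is not.

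The first Wolfe condition gives $T_k\le2D/\delta$. By (14), every $j\le k$ with $\Lambda M_jT_j\le\eta$ satisfies

$$\Big(\sum_{i\le j}\|x_{i+1}-x_i\|\Big)^2\le\frac{2M_jT_j^2}\omega\le\frac{CD}\Lambda.\tag{21}$$

If $\Lambda M_kT_k\le\eta$, then $x_{k+1}\notin\mathcal B$, and (21) gives the first alternative.

Otherwise $1/M_k<\Lambda T_k/\eta$, so

$$\|u_k\|^2/M_k^2\le C\Lambda D.$$

The points $x_0,\dots,x_k$ lie in $\mathcal B$. By (21) with $j=k-1$, their diameter $r$ satisfies $\Lambda r^2\le CD$; for $k=0$ we have $r=0$. Since $\sum_{i\le k}m_ig_i=-u_k$ and $\sum_{i\le k}m_iA(x_i-\bar x_k)=0$, Assumption 1 gives

$$\|g(\bar x_k)\|\le\|u_k\|/M_k+\Lambda r\le C\sqrt{\Lambda D}.$$

Summation by parts in (7) gives

$$\sum_{i\le k}m_ig_i^T(x_i-\bar x_k)=-u_k^T(x_k-\bar x_k)+\sum_{i<k}\ell_i\|u_i\|^2\le CM_kD.$$

Apply (12) to the pairs $(\bar x_k,x_i)$ and average with weights $m_i/M_k$. The terms containing $g(\bar x_k)$ cancel, and hence

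$$f(x_0)-D=f(x_K)\le\sum_{i\le k}\frac{m_i}{M_k}f(x_i)\le f(\bar x_k)+CD.$$

This proves (13). □

### 3.2. Global complexity

**Theorem 2.** *Let $f$ be bounded below, let $F$ be the initial value of $f-\inf f$, and let $\tau>0$. Run Algorithm 2 with arbitrary steps satisfying (3), and put $\chi=\frac12+\tau$. Alternatively, use rule (6) in each cycle, with arbitrary strong Wolfe steps and $\sigma<1/3$, and put $\chi=\frac34+\tau$. Unless the method stops earlier at a stationary point, the following hold with $C=C(\tau,\delta,\sigma)$ and any $\epsilon>0$.*

*(i) Suppose $\|\nabla^2f\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|^\nu$ on $\mathbb R^n$, where $L,L_H>0$ and $0<\nu\le1$. Put $R=(\epsilon/L_H)^{1/(1+\nu)}$. An average with $\|g(\bar x_k)\|\le\epsilon$ occurs within*

$$C\Big(1+\frac{LR}\epsilon\Big)^\chi\Big(1+\frac F{\epsilon R}\Big)=O\big(\epsilon^{-(2+\nu+\chi\nu)/(1+\nu)}\big)$$

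*iterations. For $\nu=1$ and $\chi=\frac12+\tau$, this is (5).*

*(ii) Suppose $f(x)=\frac12x^TAx+\psi(x)$, where $A$ is symmetric, $\|A\|\le L$, and $\nabla\psi$ is Lipschitz with constant $\Lambda>0$. Such an average then occurs within $C(1+L/\Lambda)^\chi(1+\Lambda F/\epsilon^2)$ iterations.*

*(iii) In the setting of (i), suppose also that $\|g\|^2\ge2\mu(f-\inf f)$ on $\mathbb R^n$ for some $\mu>0$. An iterate with $f-\inf f\le\epsilon$ then occurs within*

$$C(1+L/\mu)^\chi\big(1+F\mu^{-1}(L_H/\mu)^{2/\nu}+\ln(1+F/\epsilon)\big)$$

*iterations.*

**Proof.** In each case Assumption 1 holds about every point, with the same $L$, $\Lambda>0$ and $R$. For (i), take $A$ to be the Hessian at the center and $\Lambda=L_HR^\nu=\epsilon/R$. For (ii), take $R=\infty$. For (iii), take the Hessian again, with $\Lambda=\mu$ and $R=(\mu/L_H)^{1/\nu}$.

Fix $N$ so that $\gamma/(2\gamma-1)<\chi$; for rule (6), take $N=1$. Let $j\ge N$ be minimal with

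$$2^j\ge(L/\Lambda)^{\gamma/(2\gamma-1)}.$$

Cycles of type $(j,N)$ have $\Lambda\le\Lambda_K\le2\Lambda$. The first $i$ of them are completed within

$$2i2^jj^3\le Ci(1+L/\Lambda)^\chi$$

iterations. The other cycles do not increase $f$.

By Theorem 1, a cycle of this type with no average satisfying $\|g\|\le\epsilon$ lowers $f$ by at least $C^{-1}\min\{\Lambda R^2,\epsilon^2/\Lambda\}$. The total decrease is at most $F$, which proves (i) and (ii).

In (iii), the first alternative of Theorem 1 occurs at most $CF/(\mu R^2)$ times. In the second, (13) gives

$$f(x_0)-\inf f\le CD+\|g(\bar x_k)\|^2/(2\mu)\le C'D.$$

So the cycle reduces $f-\inf f$ by a fixed factor. □

The lower bound in [16] counts evaluations, so we also record the cost of one ordinary line search. Start with distance $\|\alpha d_k\|=1$ and lower endpoint $0$. A trial violating the first condition in (3) becomes the upper endpoint. A trial violating only the second becomes the lower endpoint. Double until an upper endpoint exists, and then bisect.

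**Corollary 1.** *Let $f$ be bounded below, with Lipschitz gradient and Hessian. With this line search, Algorithm 2 finds an iterate or an average with $\|g\|\le\epsilon$ using $O(\epsilon^{-7/4-\tau})$ evaluations of $f$ and $g$, for every $\tau>0$.*

**Proof.** By (7) and Lemma 1,

$$\|u_k\|^2-\|u_{k-1}\|^2=(a_k^2-b_k^2)/q_k\le(4|b_k|+4)/q_k,$$

so $\|u_k\|\le\|u_{k-1}\|+2/\|g_k\|$. While all gradient norms exceed $\epsilon$, the initial rate of decrease per unit distance is therefore $w=a_k/\|u_k\|\ge\epsilon/(4k+4)$.

The first Wolfe condition fails at distances above $F/(\delta w)$. It continues to hold for a distance $(\sigma-\delta)w/L$ beyond any lower endpoint, so no bracket is shorter than this. By Theorem 2, $k$ is polynomially bounded in $1/\epsilon$, and each search takes $O(\ln(1/\epsilon))$ trials. Testing $\bar x_k$ costs one more gradient. Apply (5) with a smaller $\tau$. □

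## 4. Comparison with the JYJLL Method

Restarts and averaging alone do not give the same improvement to method (4).

**Theorem 3.** *Let $0<\delta<\sigma<1$ and $\delta<1/2$. There is $c>0$ such that, for all small $\epsilon$, some convex quadratic on $\mathbb R^2$ with $L=1$ and some starting point with $F\le1$ have the following property. For suitable strong Wolfe steps and any restart rule, method (4) has $\|g\|>\epsilon$ on the convex hull of its first $\lfloor c\epsilon^{-2}\rfloor$ iterates.*

**Proof.** Take the Hessian $A={\rm diag}(\mu,1)$ with $\mu=16\epsilon^2$, and start where $g=(\sqrt\mu,\sqrt\mu)$. Let $r=\min\{\sigma,1-2\delta,\frac14\}$, and choose every step so that $g_{k+1}^Td_k=r|g_k^Td_k|$. These are strong Wolfe steps.

Put $v=d/|g^Td|$, and let primes denote the next iteration. In (4), $\theta=1+r$ and $0\le\beta\le\beta^{\rm DY}$. Hence

$$v'=\lambda v-(1+\lambda r)\frac{g'}{\|g'\|^2},\qquad0\le\lambda\le\frac1{1+r+r^2}\le\bar\xi:=\frac{1+r}{1+2r}.$$

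A restart corresponds to $\lambda=0$. Using superscripts for coordinates, put $\xi=-g^{(1)}v^{(1)}$ and $y=|g^{(2)}/g^{(1)}|$. Let

$$G=\frac{r^{-1}+(1-\bar\xi)^{-1}}{1-\bar\xi},\qquad\Phi=G+\frac12\ln\frac{2G}{\ln2}.$$

We prove by induction that

$$(1+y^2)^{-1}\le\xi\le\bar\xi,\qquad\ln y+G\xi\le\Phi.\tag{22}$$

Initially $y=1$ and $\xi=\frac12$. Assume (22). Since $g'=g+(1+r)Av/(v^TAv)$, the ratio $t=g'^{(1)}/g^{(1)}$ satisfies

$$1\ge t\ge1-\frac{2\mu\xi y^2}{(1-\xi)^2}\ge1-C\mu\ge\frac12$$

for small $\mu$, with $C$ depending only on $r$. Moreover,

$$y'=y\,\frac{r/t+\xi}{1-\xi},\qquad\xi'=\lambda t\xi+\frac{1+\lambda r}{1+y'^2}.$$

The lower bound on $\xi'$ is immediate. From $y^2\ge(1-\xi)/\xi$ we obtain $1+y'^2\ge(1+2r)/(1-\xi)$, and so $\xi'\le\bar\xi\xi+\bar\xi(1-\xi)=\bar\xi$.

Also, $\ln(y'/y)\le\ln(2r)+G(1-\bar\xi)\xi$. Thus

$$\ln y'+G\xi'\le\ln y+G\xi-\ln2+2G/y'^2.$$

If $y'^2\ge2G/\ln2$, the right side is at most $\Phi$. Otherwise the left side is at most $\Phi$ by the definition of $\Phi$. This proves (22).

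Consequently $g_k^{(1)}\ge(1-Ck\mu)\sqrt\mu\ge2\epsilon$ for $k\le1/(2C\mu)$. The gradient is affine, so the same bound holds on the convex hull. □

## 5. Discussion of Results

Theorems 2 and 3 separate two uses of the line search error. In (4), an error of either sign increases $\theta_k$, and a persistent error makes the method forget earlier directions geometrically. In (6) and (10), the sign is kept and the effects of successive errors cancel. Negative curvature needs no special step, because (15) bounds its total contribution.

The results have three limitations.

(i) The accelerated gradient bounds concern weighted averages, as in [14,15]. We do not prove them for the iterates themselves.

(ii) The gain $\rho$ depends only on $N,\delta,\sigma$, but we have not computed a numerical value for it, and the constants may grow rapidly as $\tau\to0$. We report no experiments and make no claim about practical speed.

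(iii) We do not prove that the exponent $15/8$ is sharp for rule (6).

## 6. Conclusions

For functions that are bounded below and have Lipschitz gradient and Hessian, a restarted two-term SCGM with sufficient descent reaches the optimal first-order exponent $7/4$, up to an arbitrarily small loss and with averaged output. This holds under every Wolfe line search with fixed constants. It remains open whether the factor $\epsilon^{-\tau}$ can be removed, and whether the same bound can be obtained without averaging.
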